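# Sampling from the Maxwell-Jüttner distribution in $1+O(1/d^2)$ expected iterations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye (2025) showed that the radius of a $d$-dimensional Maxwell-Jüttner random vector, $d\ge3$, can be generated by rejection in a uniformly bounded expected number of iterations. His bound lies between $10.5$ and $21.5$. We give an exact algorithm whose expected number of iterations is at most $1+1/(4(d+1)^2)$, for all dimensions $d\ge1$ and all temperatures. The set-up and each iteration take a bounded number of elementary operations on real numbers, and no tables or special functions are used. The same bound holds for the full vector with an arbitrary drift, at an additional cost of $O(d)$ operations.

KEYWORDS AND PHRASES. Random variate generation. Rejection method. Expected time analysis. Maxwell-Jüttner distribution. Generalized inverse gaussian distribution. Symmetrization. Plasmas.

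MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05, 33C10, 68U20.

## 1. Introduction

The momentum of a particle in a relativistic gas at equilibrium follows the Maxwell-Jüttner law (Jüttner, 1911; Synge, 1957). In $\mathbb R^d$, its density is proportional to

$$\exp\left(-\alpha\sqrt{1+\|v\|^2}\sqrt{1+\|y\|^2}+\alpha\, v\cdot y\right),\quad y\in\mathbb R^d, \tag{1}$$

where $\alpha>0$ is the inverse temperature and $v\in\mathbb R^d$ is the drift. For a gas at rest, $v=0$, and the radius $x=\|y\|$ has density proportional to

$$x^{d-1}e^{-\alpha\sqrt{1+x^2}},\quad x\ge0. \tag{2}$$

Both normalization constants involve the Macdonald function $K_{(d+1)/2}(\alpha)$. For $d\ge3$, Devroye (2025, Theorem 1) gave a rejection algorithm for (2) whose expected number of iterations is at most

$$e\left(3+\sqrt{\frac\pi4}+\frac4{\sqrt{d-2}}\right).$$

This is about $21.44$ for $d=3$ and decreases to about $10.56$. As he notes, the bound is loose. However, no analysis of that algorithm can give a uniform bound that tends to one. If $\alpha\to0$ and then $d\to\infty$, his rescaled target becomes gaussian, and the rejection constant of his three-piece envelope tends to $1/2+1/\sqrt\pi\approx1.064$.

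In this note we give two algorithms that are valid for all $d\ge1$ and $\alpha>0$. Their expected numbers of iterations are at most

$$1+\frac1{6\sqrt3\,d}\qquad\text{and}\qquad 1+\frac1{4(d+1)^2},$$

respectively. The first calls a gamma generator. The second, which is our main result, needs only uniform random variates and elementary functions. Both also generate (1) for any drift, with $O(d)$ further operations. As usual, we assume exact real arithmetic and unit cost for elementary functions.

Generators for $d=3$ are due to Sobol (1976), Canfield, Howard and Liang (1987), Swisdak (2013), Zenitani and Nakano (2022) and Zenitani (2024). Drift is treated by Swisdak (2013) and Zenitani (2015). Zenitani and Nakano report acceptance rates of about 95% or more at all temperatures, the best figure we know for a closed-form envelope. Our second algorithm guarantees $64/65>98.4\%$ for $d=3$.

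Rejections can also be reduced or avoided with additional resources. Piecewise envelopes reach any rejection constant above one, but their set-up grows as that constant approaches one (Hörmann, Leydold and Derflinger, 2004; Zhang and Reiter, 2022). For even $d$, the gamma mixture of Devroye (2025) has no rejection step, but takes time proportional to $d$ for the radius. The loopless method of Devroye (2026) for log-concave densities requires the normalized density, and thus $K_{(d+1)/2}(\alpha)$. Greaves (2026) and Devroye (2026) remove the corresponding requirement for the gamma law.

## 2. A simple algorithm

For $\lambda\ge1$ and $\alpha\ge0$, let $W$ have the generalized inverse gaussian density, proportional to

$$z^{\lambda-1}e^{-z-\alpha^2/(4z)},\quad z>0. \tag{3}$$

Density (1) is a multivariate hyperbolic density, and therefore a normal mixture (Barndorff-Nielsen, 1977). For a use of this fact in generating relativistic momenta, see Silva Lafaurie et al. (2026). Precisely, take $\lambda=(d+1)/2$ and $\alpha>0$. Let $N$ be standard normal in $\mathbb R^d$ and let $G$ be gamma $(d/2)$, both independent of $W$. Then

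$$Y=\frac{2Wv+\sqrt{2W}\,N}{\alpha}\qquad\text{and}\qquad X=\frac{2\sqrt{WG}}\alpha \tag{4}$$

have densities (1) and (2). Indeed, the density of $(2W/\alpha,Y)$ at $(z,y)$ is proportional to

$$z^{-1/2}\exp\left(\alpha\, v\cdot y-\frac\alpha2\left((1+\|v\|^2)z+\frac{1+\|y\|^2}z\right)\right),$$

and $\int_0^\infty z^{-1/2}e^{-(Az+B/z)/2}\,dz=\sqrt{2\pi/A}\,e^{-\sqrt{AB}}$. The claim for $X$ follows because $\|N\|^2/2$ is gamma $(d/2)$.

We thus need a generator for (3). As in Devroye (2014), we use a logarithmic scale. Throughout,

$$S=\sqrt{\alpha^2+\lambda^2},\qquad \rho=\frac\lambda S\in(0,1],\qquad r=\rho^2.$$

If $W=(S+\lambda)e^T/2$, then $T$ has density $e^{-\psi(t)}/J$, where

$$\psi(t)=S\big(\cosh t-1+\rho(\sinh t-t)\big),\qquad J=\int_{-\infty}^\infty e^{-\psi(t)}\,dt. \tag{5}$$

By convexity of the exponential function,

$$\psi''(t)=S\left(\frac{1+\rho}2e^t+\frac{1-\rho}2e^{-t}\right)\ge Se^{\rho t}.$$

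Since $\psi(0)=\psi'(0)=0$, two integrations give

$$\psi(t)\ge\psi_0(t)\stackrel{\text{def}}{=}a\left(e^{\rho t}-1-\rho t\right),\qquad a=\frac Sr.$$

If $Z$ is gamma $(a)$, then $\log(Z/a)/\rho$ has density proportional to $e^{-\psi_0}$. The rejection method (see Devroye, 1986) therefore takes the following form.

the simple algorithm for densities (1) and (2)

```
input: α > 0, dimension d ≥ 1
set λ = (d+1)/2, S = √(α² + λ²), ρ = λ/S, a = S/ρ²
repeat  let Z be gamma (a) and let E be standard exponential
        set T ← log(Z/a)/ρ
until E ≥ ψ(T) − ψ₀(T)
set W ← (S + λ) exp(T)/2
        (W has density (3))
return X or Y, as defined in (4)
```

The analysis of both algorithms rests on lower bounds for $J$. We write Stirling's formula as $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\mu(x)}$, where

$$\frac1{12x}-\frac1{360x^3}\le\mu(x)\le\frac1{12x},\quad x>0 \tag{6}$$

(Abramowitz and Stegun, 1972, 6.1.42). For fixed $\lambda$, define $F$ on $(0,1]$ by

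$$J=\sqrt{\frac{2\pi}S}\,F(\rho).$$

The next lemma is a one-sided, non-asymptotic form of Debye's expansion of $K_\lambda$. Its proof uses comparison in a Riccati equation, a standard tool for Bessel functions (see, e.g., Segura, 2011).

LEMMA 1. *Let $\lambda\ge1$, $0<\rho\le1$ and $\beta=10\lambda/(2\lambda+1)$. Then*

$$\log F(\rho)\ge\frac{\beta\rho^3-3\rho}{24\lambda} \tag{7}$$

*and*

$$\log F(\rho)\ge\frac{5r-3}{24S}-\frac{0.0329}{\lambda^2}-\frac{0.0058}{\lambda^3}. \tag{8}$$

Proof. By dominated convergence, $F$ is continuous on $(0,1]$, and $F(1)=e^{\mu(\lambda)}$. So assume $\rho<1$. From $2K_\lambda(\alpha)=\int e^{\lambda\theta-\alpha\cosh\theta}\,d\theta$ we get

$$J=2K_\lambda(\alpha)\,e^S\left(\frac\alpha{S+\lambda}\right)^\lambda.$$

Put $p=r(1-r)$, $u=F'/F$ and $w=pu$, all viewed as functions of $\rho$, and let $R=-\alpha K_\lambda'(\alpha)/K_\lambda(\alpha)$. Since $\alpha\,dS/d\alpha=S(1-r)$ and $\alpha\,d\rho/d\alpha=-\rho(1-r)$, logarithmic differentiation gives

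$$R=S+\frac{1-r}2+\frac w\rho.$$

Bessel's equation states that $\alpha\,dR/d\alpha=R^2-S^2$. After substitution, this becomes

$$w'+\frac{2\lambda w+w^2}p=\frac{5r-1}4,\quad 0<\rho<1. \tag{9}$$

As $\alpha\to\infty$, both $K_\lambda(\alpha)$ and $-K_\lambda'(\alpha)$ are asymptotic to $\sqrt{\pi/(2\alpha)}\,e^{-\alpha}$. Hence $F(0+)=1$ and $w(0+)=0$.

Suppose that a smooth function $w_0$ with $w_0(0)=0$ satisfies (9) with "$\le$" in place of "$=$". Then

$$(w-w_0)'+\frac{2\lambda+w+w_0}p\,(w-w_0)\ge0.$$

The coefficient of $w-w_0$ is positive near zero, so the integrating factor stays bounded as $\rho\downarrow0$. The product of that factor and $w-w_0$ is nondecreasing and has limit zero at the origin. Thus $w\ge w_0$. In the same way, $w\le w_1$ for any constant $w_1\ge0$ that satisfies (9) with "$\ge$".

The maximum of $r(1-r)(5r-1)$ on $[0,1]$ is attained at $r=(6+\sqrt{21})/15$ and is less than $0.5252$. We may therefore take $w_1=0.0657/\lambda$.

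We claim that we may take $w_0=p(\beta r-1)/(8\lambda)$. Note that $10/3\le\beta<5$ and $2\lambda(5-\beta)=\beta$. After multiplication by $8\lambda/r$, the required inequality reads

$$-\frac2\rho-(2\beta-4)\rho+6\beta(\rho-\rho^3)-\beta+\frac{5-\beta}{4\beta}(1-r)(\beta r-1)^2\le0. \tag{10}$$

We have $2/\rho+(2\beta-4)\rho\ge4\sqrt{\beta-2}$ and $6(\rho-\rho^3)\le4/\sqrt3<2.31$. Also,

$$(1-r)(\beta r-1)^2\le\max\left(1,\frac{4(\beta-1)^3}{27\beta}\right)\le\frac{2\beta}5.$$

So the left side of (10) is at most $1.31\beta-4\sqrt{\beta-2}+(5-\beta)/10$. This function is convex in $\beta$, and it is negative at $\beta=10/3$ and at $\beta=5$. The claim follows.

We have shown that $u\ge(\beta r-1)/(8\lambda)$, and integration gives (7). We have also shown that $|w|\le0.0657/\lambda$, since $w_0\ge-1/(32\lambda)$. With $u^-$ denoting the negative part of $u$,

$$\int_0^1|u|=\log F(1)+2\int_0^1u^-\le\frac1{12\lambda}+\frac1{6\lambda\sqrt\beta}\le\frac{0.175}\lambda.$$

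Finally, integrating (9) yields

$$\log F(\rho)=\frac{5\rho^3-3\rho}{24\lambda}-\frac1{2\lambda}\left(w(\rho)+\int_0^\rho wu\right).$$

The first term equals $(5r-3)/(24S)$, and the bounds on $|w|$ and $\int|u|$ give (8). □

THEOREM 1. *For all $d\ge1$ and $\alpha>0$, the expected number of iterations of the simple algorithm is at most $1+1/(6\sqrt3\,d)$.*

Proof. We have $\int e^{-\psi_0}=\Gamma(a)e^a/(\rho a^a)=\sqrt{2\pi/S}\,e^{\mu(a)}$, where $a=\lambda/\rho^3$. The expected number of iterations is thus $M_1=e^{\mu(a)}/F(\rho)$. Set $c=1/(12\sqrt3)$ and $\gamma=(\beta-2)/3=(\lambda-1/3)/(\lambda+1/2)$. By (6) and (7),

$$\log M_1\le\frac{\rho-\gamma\rho^3}{8\lambda}\le\frac c{\lambda\sqrt\gamma}.$$

Expanding both sides shows that $\lambda^2(\lambda-1/3)\ge(\lambda-0.475)^2(\lambda+1/2)$ for $\lambda\ge1$. Hence $\lambda\sqrt\gamma\ge\lambda-0.475\ge(d+c)/2$. Since $\log(1+x)\ge2x/(2+x)$ for $x\ge0$,

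$$\log M_1\le\frac{2c}{d+c}\le\log\left(1+\frac{2c}d\right).\qquad\square$$

## 3. An advanced algorithm

The simple algorithm matches the skewness of $T$ at the mode, much as Marsaglia and Tsang (2000) do for the gamma law. We now remove the asymmetry altogether. The level sets of $\psi$ have closed-form endpoints when they are indexed by their length rather than by their level. So we can generate from the symmetric rearrangement of $e^{-\psi}$, and then choose one of two endpoints in the manner of Michael, Schucany and Haas (1976).

For $h>0$, define

$$k=\frac h{\sinh h},\quad \ell=\coth h-\frac1h,\quad D=\sqrt{1-r+rk^2},\quad m=\log\frac{D+\rho k}{1+\rho}, \tag{11}$$

and

$$\varphi(h)=D\cosh h-1-\rho m. \tag{12}$$

One checks that $\sinh m+\rho\cosh m=\rho k$ and $\cosh m+\rho\sinh m=D$. The addition formulas then give

$$\psi(m+h)=\psi(m-h)=S\varphi(h).$$

Moreover, $k'=-k\ell$, and so $m'=\rho k'/D=-\rho k\ell/D\in(-1,0)$.

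The function $\psi$ is strictly convex with its minimum at zero. Thus $m+h$ and $m-h$ map $(0,\infty)$ one-to-one onto the positive and negative halflines, with Jacobians $1+m'$ and $1-m'$. In particular,

$$J=2\int_0^\infty e^{-S\varphi(h)}\,dh.$$

Let $H$ have density $2e^{-S\varphi}/J$ on $(0,\infty)$, and set

$$T=m(H)\pm H\quad\text{with probabilities }\frac{1\pm m'(H)}2. \tag{13}$$

The probabilities cancel the Jacobians, so $T$ has density $e^{-\psi}/J$.

It remains to bound $e^{-S\varphi}$. Define

$$s=\sinh\frac h{\sqrt3},\qquad n=3S+1,\qquad b=\frac{S(1+5r)+2}{2n},\qquad \nu=\frac nb-1. \tag{14}$$

Note that $0<b\le1$, and therefore $\nu\ge3S$.

LEMMA 2. *For all $h>0$,*

$$e^{-S\varphi(h)}\le\sqrt{1+s^2}\,\left(1+bs^2\right)^{-(\nu+1)/2}. \tag{15}$$

Proof. The extreme cases $r=0$ and $r=1$ of (12) are

$$\varphi_0(h)=\cosh h-1,\qquad\varphi_1(h)=k\cosh h-1-\log k.$$

We first show that

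$$\varphi\ge(1-r)\varphi_0+r\varphi_1. \tag{16}$$

Let $D_z=\sqrt{1-r+rz^2}$. Since $dm/dk=\rho/D$ and $m=0$ at $k=1$, we have $-\rho m=r\int_k^1dz/D_z$. The difference between the two sides of (16) is thus

$$\big(D-(1-r+rk)\big)\cosh h-r\int_k^1\left(\frac1z-\frac1{D_z}\right)dz.$$

From $D^2-(1-r+rk)^2=r(1-r)(1-k)^2$ we obtain

$$D-(1-r+rk)\ge\frac{r(1-r)(1-k)^2}{2D}.$$

For $k\le z\le1$, we have $D_z\ge D$ and $D_z\ge z$, so that

$$\frac1z-\frac1{D_z}=\frac{(1-r)(1-z^2)}{zD_z(D_z+z)}\le\frac{1-r}{2D}\left(\frac1{z^2}-1\right).$$

As $\int_k^1(z^{-2}-1)\,dz=(1-k)^2/k$, the difference is at least

$$\frac{r(1-r)(1-k)^2}{2D}\left(\cosh h-\frac{\sinh h}h\right)\ge0.$$

This proves (16).

Next, we show that

$$\varphi_1(h)\ge3\log\cosh\frac h{\sqrt3}=\frac32\log(1+s^2). \tag{17}$$

Let $q=\varphi_1'=2\ell+h\ell'$. Since $\ell'=1-\ell^2-2\ell/h$, we have $q=h(1-\ell^2)$, and

$$q'=1+3\ell^2-2\ell q=1-\frac{q^2}3+3\left(\ell-\frac q3\right)^2.$$

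The function $q_0=\sqrt3\tanh(h/\sqrt3)$ satisfies $q_0'=1-q_0^2/3$. Hence $(q-q_0)'\ge-(q+q_0)(q-q_0)/3$. Both functions vanish at the origin, so $q\ge q_0$, and (17) follows by integration.

Third, we show that

$$\varphi_0(h)\ge9\log(1+s^2/6). \tag{18}$$

Put $x=2h/\sqrt3$. The derivative of the right side with respect to $h$ is $6\sqrt3\sinh x/(11+\cosh x)$, while $\sinh h\ge h+h^3/6=(\sqrt3/2)\,x(1+x^2/8)$. It therefore suffices that

$$\left(1+\frac{x^2}8\right)(11+\cosh x)\ge\frac{12\sinh x}x.$$

The coefficients of $1$ and $x^2$ on the two sides agree. For $j\ge2$, the comparison of the coefficients of $x^{2j}$ reduces to $(2j+1)\big(1+2j(2j-1)/8\big)\ge12$, which is true. This proves (18).

Finally, the function

$$L(\theta)=\frac{\log(1+\theta s^2)}\theta=\int_0^{s^2}\frac{dz}{1+\theta z}$$

is convex in $\theta>0$. The weights $3S(1-r)$ and $3Sr+1$ sum to $n$, and the corresponding weighted mean of $1/6$ and $1$ is $b$. By (16)–(18) and Jensen's inequality,

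$$2S\varphi(h)+\log(1+s^2)\ge3S(1-r)L(1/6)+(3Sr+1)L(1)\ge nL(b).$$

This is (15). □

Since $ds/dh=\sqrt{(1+s^2)/3}$, the envelope in (15) becomes, in the variable $s$, a multiple of a rescaled Student density with $\nu$ degrees of freedom, restricted to $s>0$. Bailey (1994) showed that $\sin(2\pi U_1)\sqrt{\nu(U_2^{-2/\nu}-1)}$ is Student $(\nu)$ when $U_1,U_2$ are independent and uniform on $[0,1]$. The proposal thus needs no inner loop. A third uniform variate decides both acceptance and the sign in (13).

the advanced algorithm for density (2)

```
procedure trial(λ, α)
    set S = √(α² + λ²), ρ = λ/S, r = ρ², and n, b, ν as in (14)
    let U₁, U₂, U₃ be independent and uniform on [0,1]
    set s ← sin(πU₁/2) √((U₂^(−2/ν) − 1)/b)
    set h ← √3 log(s + √(1 + s²))
    compute k, ℓ, D, m and φ(h) as in (11-12)
    set A ← exp(−Sφ(h)) (1 + bs²)^((ν+1)/2) / √(1 + s²)
    if U₃ > A then report failure
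    else if U₃ ≤ A(1 − ρkℓ/D)/2 then return (S + λ) exp(m + h)/2
    else return (S + λ) exp(m − h)/2

input: α > 0, dimension d ≥ 1
repeat  W ← trial((d+1)/2, α)
        if d ≥ 3 then G ← trial(d/2, 0)
        if d = 2 then G ← E, where E is standard exponential
        if d = 1 then G ← N²/2, where N is standard normal
until no failure is reported in this iteration
        (W has density (3) and G is gamma (d/2))
return X ← 2√(WG)/α
        (X has density (2))
```

To generate (1), one omits $G$ and returns the vector $Y$ of (4).

THEOREM 2. *For all $d\ge1$ and $\alpha>0$, the advanced algorithm returns a random variate with density (2), and its expected number of iterations is at most*

$$1+\frac1{4(d+1)^2}.$$

*The same bound holds for the version that generates (1), for every $v\in\mathbb R^d$. Furthermore, for all real $\lambda\ge1$ and $\alpha\ge0$, repeating* `trial`$(\lambda,\alpha)$ *until it succeeds yields density (3) after at most $1+1/(16\lambda^2)$ calls on average.*

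Proof. By Lemma 2, $A\le1$. Given success, $h$ has density $2e^{-S\varphi}/J$ and the sign is chosen as in (13). The value returned by a successful trial thus has density (3), which is the gamma $(\lambda)$ density when $\alpha=0$. The two trials of an iteration are independent, and remain so when conditioned on both succeeding. Correctness now follows from (4).

A trial succeeds with probability $1/M$, where $M=M(\lambda,\alpha)=I/J$ and $I$ is twice the area under the envelope in (15):

$$I=\sqrt3\int_{-\infty}^\infty(1+bs^2)^{-(\nu+1)/2}\,ds=\sqrt{\frac{3\pi}b}\,\frac{\Gamma(\nu/2)}{\Gamma((\nu+1)/2)}. \tag{19}$$

We use the inequality $\Gamma(x+1)/\Gamma(x+1/2)\ge\sqrt{x+1/4}$, valid for $x>0$ (Kershaw, 1983), at $x=(\nu-1)/2$. It gives

$$I\le\sqrt{\frac{2\pi}{S(1-\xi)}},\qquad\text{where}\quad S\xi=\frac b2-\frac13=\frac{5r-3}{12}+\frac{5(1-r)}{12n}.$$

Observe that $(5r-3)/12\le S\xi\le1/6$. As $\xi\le1/6$, we have $-\frac12\log(1-\xi)\le\xi/2+3\xi^2/10$. Using $n\ge3S$ and $1/S^2=r/\lambda^2$, we obtain

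$$-\frac12\log(1-\xi)\le\frac{5r-3}{24S}+\frac1{\lambda^2}\left(\frac{5r(1-r)}{72}+\frac{3r(S\xi)^2}{10}\right).$$

If $r\ge1/5$, then $|S\xi|\le1/6$, and the expression in parentheses is at most $5r(1-r)/72+r/120\le49/2250<0.0218$. If $r<1/5$, then $|S\xi|\le1/4$, and it is at most $1/90+3/800<0.015$. On subtracting (8), the terms in $1/S$ cancel, leaving

$$\log M(\lambda,\alpha)\le\frac{0.0547}{\lambda^2}+\frac{0.0058}{\lambda^3}. \tag{20}$$

The function $\lambda^2\log(1+1/(16\lambda^2))$ is increasing. It exceeds $0.0606$ at $\lambda=1$ and $0.062$ at $\lambda=2$. As the right side of (20) is at most $0.0605/\lambda^2$, we conclude that $M\le1+1/(16\lambda^2)$. With $\lambda=(d+1)/2$, this proves all claims except the one for (2) with $d\ge3$.

In that case, the expected number of iterations is $M(\lambda,\alpha)\,M(d/2,0)$. For a trial with parameters $(x,0)$, we have $b=1$ and $\nu=3x$. By (19), the duplication formula for $\Gamma$, and (6),

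$$\log M(x,0)=2\mu(3x/2)-\mu(3x)-\mu(x)\le\frac{1+1/27}{360\,x^3}. \tag{21}$$

For $d\ge3$, we have $\lambda\ge2$ and $\lambda^2/d^3\le4/27$. Hence $\log M(d/2,0)\le0.0231/d^3\le0.0035/\lambda^2$. Together with (20), this gives

$$\log\big(M(\lambda,\alpha)\,M(d/2,0)\big)\le\frac{0.0547+0.0029+0.0035}{\lambda^2}<\frac{0.062}{\lambda^2}\le\log\left(1+\frac1{16\lambda^2}\right).\qquad\square$$

Both theorems are close to sharp for their algorithms. For fixed $r\in(0,1)$ and $\lambda\to\infty$, Debye's expansion (Abramowitz and Stegun, 1972, 9.7.8) gives

$$\log F=\frac{5\rho^3-3\rho}{24\lambda}+\frac{r(1-r)(1-5r)}{16\lambda^2}+O(\lambda^{-3}).$$

Combining this with Stirling's formula, we find

$$M_1=1+\frac{\rho(1-r)}{8\lambda}+O(\lambda^{-2}),\qquad M=1+\frac{r(1-r)(29+355r)}{1296\,\lambda^2}+O(\lambda^{-3}).$$

Taking $r=1/3$ shows that the constant $1/(6\sqrt3)$ in Theorem 1 cannot be lowered. Taking $r=2/3$ shows that the constant $1/4$ in Theorem 2 cannot be replaced by $0.18$. The theorems count iterations, and we have not compared running times on a computer.

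By (21), the case $\alpha=0$ is a gamma generator with rejection constant at most $\exp(0.003/x^3)$ for shapes $x\ge1$. Student and logistic-type envelopes were used for the gamma law, without symmetrization, by Best (1978) and Cheng (1977). The function $\varphi_1$ is the hyperbolic counterpart of the function $1-\theta\cot\theta+\log(\theta/\sin\theta)$ that appears in the contour integral for $1/\Gamma$ used by Greaves (2026).
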